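# The Exact Price of Unstable Parameters in Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst case risk deviance of soft margin support vector machines (SVMs) with $d$ unregularized parameters. Let $\Lambda=CK^2/\gamma$, where $C$ is the regularization parameter, $K$ bounds the features and $\gamma$ is the width of the clipped cost. If the parameters are offsets optimized together with the weight vector, the deviance at confidence $1-\delta$ is of order $\Lambda/n+\sqrt{(d+\ln(1/\delta))/n}$. For $d=1$ this removes from the bound of Hush, Scovel and Steinwart both the covering number and the factor $\Lambda$ in the sampling term. If the parameters are chosen by an arbitrary rule and the weight vector is refitted, then $d$ must be replaced by $d\ln(e+\Lambda/d)$. This second bound holds for every $d$-dimensional space of unregularized functions, bounded or not, and allows the regularization parameter to depend on the data. Both bounds are attained whenever $CK^2\ge64$ and $\gamma\le1$.

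## 1 Introduction

Hush, Scovel and Steinwart (2003) extended the stability method of Bousquet and Elisseeff (2002) to *graphical* learning algorithms. These may be unstable, but can be analysed if they become stable once some of their parameters are frozen. Their main application is the SVM with a variable offset. With $\Lambda=CK^2/\gamma$, their Theorem 3.3 states that

$$\mathcal P_n\Big(|R-R_{emp}|>\epsilon+\frac\Lambda n\Big)\le\Big(\frac{8(\sqrt CK+1)}{\gamma\epsilon}+1\Big)e^{-\frac{n\epsilon^2}{2(2\Lambda+1)^2}}.\tag{1}$$

The first factor on the right is a covering number of the set of offsets. The second is the tail bound for a frozen offset.

Much more is now known about the second factor. Following Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020), Nguyen-Cung and Nguyen (2026) proved that uniform stability $\beta$ gives deviance $O(\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/n})$. This is optimal for general stable algorithms (Dewasurendra, 2026). For linear predictors with a stable weight vector, Liu, Lugosi, Neu and Tao (2017) obtain $\beta\sqrt{\ln(1/\delta)}$ in the first term. Combining the latter result with a cover of $d$ unstable parameters of polynomial range gives

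$$\Big(\frac\Lambda n+\frac1{\sqrt n}\Big)\sqrt{d\ln n+\ln(1/\delta)}.\tag{2}$$

One can also disregard the algorithm and work uniformly over the ball $|\psi|\le\sqrt C$ (Bartlett & Mendelson, 2002; Larsen & Schalburg, 2025). Unless the training error is small, this costs $\sqrt CK/(\gamma\sqrt n)$, which is at least $\sqrt{\Lambda/n}$ for $\gamma\le1$.

In this paper we find what the unstable parameters really cost. The answer depends on how they are chosen. For the SVM with one optimized offset on each of $d$ cells of the input space, the worst case deviance is of order

$$\frac\Lambda n+\sqrt{\frac{d+\ln(1/\delta)}n}.\tag{3}$$

For the worst graphical algorithm over a $d$-dimensional space of unregularized functions, it is of order

$$\frac\Lambda n+\sqrt{\frac{d\ln(e+\Lambda/d)+\ln(1/\delta)}n}.\tag{4}$$

Both expressions are understood to be truncated at 1. The logarithm in (4) is necessary already for one constant offset. Hence (3) cannot be reached by any argument which refits the weight vector at every offset and takes a supremum.

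We replace covers of the parameter set by lists of candidate weight vectors computed from half of the sample. This step has several precursors. Liu et al. (2017) use a small ball around the expected output. Ambroladze, Parrado-Hernández and Shawe-Taylor (2006) center a prior at an SVM trained on part of the data. Reconstruction from a subsample and a few extra bits is the idea of sample compression (Littlestone & Warmuth, 1986). Our main contributions are two estimates of the length of the lists, Lemmas 3.1 and 3.2, and the construction which separates (3) from (4).

Section 2 derives deviance bounds from lists. Section 3 proves the upper bounds (4) and (3), and Section 4 proves the matching lower bounds. Section 5 treats model selection. The letter $c$ denotes a positive universal constant whose value may change from line to line. All suprema and selections are assumed measurable.

## 2 Recoverable learning strategies

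Let $X$ be a set with a feature map into a Hilbert space $H$. The map need not be injective. We write $x$ also for the feature vector of an input, and assume $|x|\le K$ throughout. Let $\mathcal P$ be a probability measure on $Z=X\times\{-1,1\}$ and let $\mathbf z$ be an i.i.d. sample of size $n\ge2$, with law $\mathcal P_n$ and sample mean $E_n$.

Let $\mathcal U$ be a linear space of real functions on $X$ of dimension at most $d$, where $d\ge1$. A pair $(\psi,u)\in H\times\mathcal U$ represents the function $f(x)=\psi\cdot x+u(x)$. For $\gamma>0$ the clipped cost and its risks are

$$c_\gamma(t,y)=\min\{1,(1-yt/\gamma)_+\},\qquad R(f)=E_{\mathcal P}\,c_\gamma(f(x),y),\qquad R_{emp}(f)=E_n\,c_\gamma(f(x),y).$$

Put $k=\lfloor n/2\rfloor\ge n/3$ and $m=n-k\ge n/2$. Let $I$ be a uniformly random $k$-subset of $\{1,\dots,n\}$, with subsample $\mathbf z_I$ and mean $E_I$. The variance formula for sampling without replacement gives, for fixed vectors $v_1,\dots,v_n$ in a Hilbert space,

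$$\mathbb E\,|E_Iv-E_nv|^2\le\frac1k\max_i|v_i|^2.\tag{5}$$

The same holds for the complement of $I$, with $m$ in place of $k$.

**Definition 2.1.** A set-valued map $A$ from $Z^n$ to $H$ is *$(N,r)$-recoverable* if there are an independent random variable $\omega$ and sets $L(\mathbf z_I,\omega)\subset H$, each a union of at most $N$ linear subspaces of dimension at most $d+1$, such that

$$\mathbb P_{I,\omega}\big(\operatorname{dist}(\psi,L(\mathbf z_I,\omega))\le r\big)\ge\tfrac12\qquad\text{for all }\mathbf z\in Z^n,\ \psi\in A_{\mathbf z}.$$

We use two published results. The first is due to Haussler (1995). If a class of $[0,1]$-valued functions has pseudo-dimension at most $d'$, where $d'\ge1$, then for every probability measure $Q$ and $0<\epsilon\le1$ it contains an $\epsilon$-net in $L_1(Q)$ of size at most

$$e(d'+1)(2e/\epsilon)^{d'}\le(30/\epsilon)^{d'}.\tag{6}$$

A subset of a $d'$-dimensional linear space of functions has pseudo-dimension at most $d'$. This remains true after applying a monotone function at each point, even one that depends on the point.

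The second is the generic chaining bound together with the majorizing measure theorem (Talagrand, 2014, Chapter 2). For bounded $T\subset\mathbb R^m$ put

$$\Gamma(T)=\inf\ \sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j),$$

where the infimum is over subsets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. If $\sigma$ is a vector of independent uniform signs and $g$ is standard Gaussian, then

$$\mathbb E\sup_{s,t\in T}|\sigma\cdot(s-t)|\le c\,\Gamma(T),\qquad\Gamma(T)\le c\,\mathbb E\sup_{t\in T}g\cdot t.\tag{7}$$

The next lemma shows that the complexities of a ball and of an unbounded linear space add, with no logarithmic loss.

**Lemma 2.1.** *Let $\mathcal V$ be a linear space of functions on $X$ of dimension at most $d'$, where $d'\geq1$. Let $R_m$ be the empirical risk on an i.i.d. sample of size $m$. Then*

$$\mathbb E\sup_{|\Delta|\le r,\ v\in\mathcal V}|R(\Delta,v)-R_m(\Delta,v)|\le c\,\frac{Kr/\gamma+\sqrt{d'}}{\sqrt m}.$$

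*Proof.* Fix the sample and put $T=\{(\Delta\cdot x_i/\gamma)_{i\le m}:|\Delta|\le r\}$. Since $\mathbb E|\sum g_ix_i|\le K\sqrt m$, (7) provides sets $T_j$ with

$$\sup_{t\in T}\sum_j2^{j/2}\operatorname{dist}(t,T_j)\le cKr\sqrt m/\gamma.$$

For $t\in T$ define

$$W(t)=\big\{\big(c_\gamma(\gamma t_i+v(x_i),y_i)\big)_{i\le m}:v\in\mathcal V\big\},\qquad W=\bigcup_{t\in T}W(t).$$

Each $W(t)\subset[0,1]^m$ has pseudo-dimension at most $d'$. By (6) it contains a Euclidean $\sqrt{m\epsilon_j}$-net with at most $2^{2^j}$ points, where $\epsilon_j=30\cdot2^{-2^j/d'}$. When $\epsilon_j>1$ a single point suffices.

Let $W_{j+1}$ be the union of these nets over $t\in T_j$, and let $W_0=\{w_0\}$ for any $w_0\in W$. Then $|W_{j+1}|\le2^{2^{j+1}}$. As $c_\gamma$ is $1/\gamma$-Lipschitz, every $w\in W(t)$ satisfies

$$\operatorname{dist}(w,W_{j+1})\le\operatorname{dist}(t,T_j)+\sqrt{m\epsilon_j}.$$

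Since $|w-w_0|\le\sqrt m$ and $\sum_j2^{j/2}\sqrt{\epsilon_j}\le c\sqrt{d'}$, we obtain $\Gamma(W)\le c(Kr/\gamma+\sqrt{d'})\sqrt m$. By (7) and $\mathbb E|\sigma\cdot w_0|\le\sqrt m$, a bound of the same form holds for $\mathbb E\sup_{w\in W}|\sigma\cdot w|$. Symmetrization completes the proof. ♦

**Theorem 2.1.** *If $A$ is $(N,r)$-recoverable, then for every $\epsilon\ge0$*

$$\mathcal P_n\Big(\sup_{\psi\in A_{\mathbf z},\,u\in\mathcal U}|R(\psi,u)-R_{emp}(\psi,u)|>\epsilon+c\,\frac{Kr/\gamma+\sqrt{d+\ln N}}{\sqrt n}\Big)\le e^{-n\epsilon^2}.$$

*Proof.* Let $R_m$ be the empirical risk on the points outside $I$, and let $\eta$ be the bound of Lemma 2.1 for $d'=2d+1$. For $s\ge0$, let $\mathcal E$ be the event that

$$|R(\psi,u)-R_m(\psi,u)|>s+\eta$$

for some $u\in\mathcal U$ and some $\psi$ within distance $r$ of $L(\mathbf z_I,\omega)$.

Given $I$, $\omega$ and $\mathbf z_I$, the list is fixed and the other $m$ points are i.i.d. Each subspace in the list spans, together with $\mathcal U$, a function space of dimension at most $2d+1$. Lemma 2.1, McDiarmid's inequality and a union bound give $\mathbb P(\mathcal E)\le Ne^{-2ms^2}\le Ne^{-ns^2}$.

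Call $\mathbf z$ bad if some $\psi\in A_{\mathbf z}$ and $u\in\mathcal U$ have deviance greater than $s+\eta+m^{-1/2}$. Fix a bad sample and such a pair. Applying (5) to the losses minus $1/2$ and using Chebyshev's inequality, we have $|R_m(\psi,u)-R_{emp}(\psi,u)|\le m^{-1/2}$ with probability at least $3/4$ over $I$. With Definition 2.1 this gives $\mathbb P(\mathcal E\mid\mathbf z)\ge1/4$.

Thus bad samples have probability at most $4Ne^{-ns^2}$. Take $s=\epsilon+\sqrt{\ln(4N)/n}$. ♦

## 3 Classification

For $u\in\mathcal U$ and $C'>0$ let

$$\psi_{\mathbf z}(u,C')=\arg\min_\psi\Big(|\psi|^2+C'E_n\big(1-y(\psi\cdot x+u(x))\big)_+\Big).\tag{8}$$

A vector $\psi$ is this minimizer exactly when there are multipliers $\alpha_i\in[0,1]$ with

$$\psi=\frac{C'}2E_n\alpha yx,\qquad\alpha_i=1\ \text{ if }y_if(x_i)<1,\qquad\alpha_i=0\ \text{ if }y_if(x_i)>1.\tag{9}$$

We also use the following consequence of the monotonicity of subdifferentials. If $J-|\cdot|^2$ is convex and continuous, $\phi^*$ minimizes $J$, and $a\in\partial J(\phi)$, then

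$$a\cdot(\phi-\phi^*)\ge2|\phi-\phi^*|^2,\qquad\text{and hence}\qquad|\phi-\phi^*|\le|a|/2.\tag{10}$$

Fix $C>0$ and put $\Lambda=CK^2/\gamma$. Our first theorem covers every graphical algorithm built on (8), including semiparametric SVMs (Smola, Frieß, & Schölkopf, 1999) with the hinge loss.

**Theorem 3.1.** *With probability at least $1-\delta$, simultaneously for all $u,v\in\mathcal U$ and $0<C'\le C$, the function $f=(\psi_{\mathbf z}(u,C'),v)$ satisfies*

$$|R(f)-R_{emp}(f)|\le c\Big(\frac\Lambda n+\sqrt{\frac{d\ln(e+\Lambda/d)}n}\Big)+\sqrt{\frac{\ln(1/\delta)}n}.\tag{11}$$

*Proof.* The set $\mathcal U$ is unbounded, so we cover the set of solutions instead. As in the computation of local complexities of kernel classes (Bartlett, Bousquet, & Mendelson, 2005), we treat the leading eigendirections separately.

**Lemma 3.1.** *For every sample, of any size, and every $0<\epsilon\le1$, there is a union of at most $(60/\epsilon^4)^{2d+1}$ subspaces of dimension at most $d+1$ whose distance from each solution (8) with $u\in\mathcal U$ and $C'\le C$ is at most $\epsilon CK/\sqrt d$.*

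*Proof.* Let $E$ be the sample mean and put $s=K/\sqrt d$. Let $V$ be spanned by $d$ leading eigenvectors of $E\,x\otimes x$, or let $V$ be its range if the rank is less than $d$. The trace of this operator is at most $K^2$, so $E(\phi\cdot x)^2\le s^2|\phi|^2$ for $\phi\perp V$.

For each $(u,C')$ fix multipliers as in (9), and let $\phi$ be the projection of $E\alpha yx$ onto $V^\perp$. The solution lies in $V+\frac{C'}2\phi$. From $|\phi|^2=E\alpha y\,\phi\cdot x\le s|\phi|$ we get

$$E(\phi\cdot x)^2\le s^4.\tag{12}$$

Write

$$\frac2{C'}(yf(x)-1)=y\,\phi\cdot x+w(x,y).$$

The function $w$ belongs to the span of the constant 1, the functions $yu(x)$ with $u\in\mathcal U$, and the functions $y\,\theta\cdot x$ with $\theta\in V$. This span has dimension at most $2d+1$. Let $\bar w$ be the truncation of $w$ to $[-B,B]$, where $B=s^2/\epsilon^2$. Wherever $|\phi\cdot x|<B$, the number $y\,\phi\cdot x+\bar w$ has the same sign as $yf(x)-1$.

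Consider two solutions, with data $(\alpha,\phi,w)$ and $(\alpha',\phi',w')$. At a sample point where $|\phi\cdot x|<B$ and $|\phi'\cdot x|<B$, the sign conditions in (9) give

$$(\alpha-\alpha')\big(y(\phi-\phi')\cdot x+\bar w-\bar w'\big)\le0.$$

By (12), the remaining points have sample mass at most $2\epsilon^4$. Applying the Cauchy–Schwarz inequality and (12) to them, we find

$$|\phi-\phi'|^2=E(\alpha-\alpha')y(\phi-\phi')\cdot x\le E|\bar w-\bar w'|+2\sqrt2\,\epsilon^2s^2.$$

By (6), the functions $\bar w$ that occur contain an $\epsilon^2s^2$-net in $L_1$ with at most $(60/\epsilon^4)^{2d+1}$ elements. So every $\phi$ is within $2\epsilon s$ of the vector $\phi'$ attached to a net element. The corresponding solution is within $C\epsilon s$ of $V+\mathbb R\phi'$. ♦

Now let $A_{\mathbf z}$ be the set of all solutions (8) with $u\in\mathcal U$ and $C'\le C$. Let $L(\mathbf z_I)$ be the union which Lemma 3.1 gives for the subsample, with $\epsilon=\min\{1,d/\Lambda\}$.

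We compare sample and subsample by the subgradient argument of Zhang (2001) and Steinwart (2003). If $\psi=\psi_{\mathbf z}(u,C')$ has multipliers $\alpha$, then

$$2\psi-C'E_I\alpha yx=C'(E_n-E_I)\alpha yx$$

is a subgradient at $\psi$ of the criterion (8) on $\mathbf z_I$. By (5), (10) and Markov's inequality, $|\psi-\psi_{\mathbf z_I}(u,C')|\le CK/\sqrt k$ with probability at least $3/4$. Hence $A$ is $(N,r)$-recoverable with

$$\ln N\le c\,d\ln(e+\Lambda/d),\qquad\frac{Kr}\gamma=\frac\Lambda{\sqrt k}+\frac{\epsilon\Lambda}{\sqrt d}\le\frac\Lambda{\sqrt k}+\sqrt d.$$

Theorem 2.1 now gives (11). ♦

We turn to the SVM itself. Partition $X$ into cells $X_1,\dots,X_d$. Let $\mathcal U$ consist of the functions which are constant on each cell, and identify them with offset vectors $b\in\mathbb R^d$. The SVM minimizes the criterion in (8), with $C'=C$, jointly over $(\psi,b)$. The case $d=1$ is the usual one. The offsets need not be unique, but by strict convexity all solutions share one weight vector, which we call $\psi_{\mathbf z}$.

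**Theorem 3.2.** *For every $\epsilon\ge0$,*

$$\mathcal P_n\Big(\sup_{b\in\mathbb R^d}|R(\psi_{\mathbf z},b)-R_{emp}(\psi_{\mathbf z},b)|>\epsilon+c\,\frac\Lambda n+c\sqrt{\frac dn}\Big)\le e^{-n\epsilon^2}.$$

*Proof.* We may assume $d\le n$. The plan is to exchange the offsets for dual variables, which the subsample nearly determines, and then to show that the remaining uncertainty costs only $d$ bits.

Fix the subsample. Let $I_j=\{i\in I:x_i\in X_j\}$, and let $k_j^+$ count the positive labels in $I_j$. Call $\mu\in\mathbb R^d$ *admissible* if $0\le\mu_j\le|I_j|$ for all $j$. For such $\mu$ put

$$\Pi(\mu)=\Big\{p\in[0,1]^I:\sum_{i\in I_j}p_i=\mu_j\text{ for all }j\Big\},$$

$$J_\mu(\phi)=|\phi|^2-\frac Ck\sum_{i\in I,\ y_i=1}\phi\cdot x_i+\frac Ck\max_{p\in\Pi(\mu)}\sum_{i\in I}p_i(\phi\cdot x_i-y_i).$$

This uses the familiar duality between an optimized threshold and a sum of largest terms (Rockafellar & Uryasev, 2000). Let $\phi_\mu$ minimize $J_\mu$, and call $\phi\cdot x_i-y_i$ the *score* of $i$ at $\phi$. A vector $p\in\Pi(\mu)$ attains the maximum if, in each cell, it equals 1 on the scores above some level and 0 on the scores below that level. In that case

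$$a(p)=2\phi-\frac Ck\sum_{i\in I}(\mathbf 1_{y_i=1}-p_i)x_i\in\partial J_\mu(\phi).\tag{13}$$

**Lemma 3.2.** *Let $\nu$ be an admissible integer vector, let $h>0$, and put $G=CKdh/k$. Let $\omega=(\omega_t)$ be i.i.d. and uniform on $\{1,\dots,d\}\times(0,h]$. There is a set $L_\nu(\omega)$ of at most $2^d$ points such that*

$$\mathbb E_\omega\operatorname{dist}(\phi_\mu,L_\nu(\omega))^2\le10G^2/d$$

*for every admissible $\mu$ with $\nu_j\le\mu_j\le\nu_j+h$ for all $j$.*

*Proof.* We run a stochastic proximal method (cf. Bertsekas, 2011) which consults $\mu$ for only one bit per step. Building covers from random approximations goes back to Maurey (Pisier, 1981), and Zhang (2002) builds them from runs of an online algorithm.

We first claim the following. For every $\phi$ and every $a\in\partial J_\nu(\phi)$ there are step functions $\xi_j:(0,\infty)\to H$ with $|\xi_j|\le K$ such that

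$$a+\frac Ck\sum_j\int_{\nu_j}^{\mu_j}\xi_j(\tau)\,d\tau\in\partial J_\mu(\phi)\qquad\text{for all admissible }\mu.\tag{14}$$

Note that the $\xi_j$ do not depend on $\mu$.

To prove this, rank each $I_j$ by nonincreasing score at $\phi$. Let $\xi_j(\tau)$ be the feature vector of rank $\lceil\tau\rceil$ in $I_j$, or zero if $\tau>|I_j|$. Filling the coordinates of $p$ in order of rank gives a maximizer $p^\mu\in\Pi(\mu)$ with $\sum_{i\in I_j}p_i^\mu x_i=\int_0^{\mu_j}\xi_j$. So (14) holds for $a=a(p^\nu)$.

Since $\nu$ is integral, the vertices of $\Pi(\nu)$ are 0–1 vectors, and each maximizing vertex equals $p^\nu$ for some way of breaking ties in the ranking. Therefore $\partial J_\nu(\phi)$ is the convex hull of the resulting vectors $a(p^\nu)$. Taking the same convex combination of the functions $\xi_j$ proves the claim.

Given bits $\beta_1,\beta_2,\dots$, define a sequence starting at $\theta_1=\phi_\nu$ as follows. Let

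$$\chi_t=\arg\min_\phi\Big(J_\nu(\phi)+\frac t2|\phi-\theta_t|^2\Big),\qquad a_t=t(\theta_t-\chi_t)\in\partial J_\nu(\chi_t).$$

Let $\xi^t_j$ be the functions which the claim provides for $(\chi_t,a_t)$. Writing $\omega_t=(j,\tau)$, put

$$g_t=\beta_t\,\frac{Cdh}k\,\xi_j^t(\nu_j+\tau),\qquad\theta_{t+1}=\chi_t-g_t/t.$$

Let $L_\nu(\omega)$ consist of the values of $\theta_d$ over all choices of the bits. It has at most $2^d$ points and does not depend on $\mu$.

Now fix $\mu$, and choose $\beta_t=1$ exactly when $\nu_j+\tau\le\mu_j$. Then $|g_t|\le G$. By (14), the conditional mean of $a_t+g_t$ given $\omega_1,\dots,\omega_{t-1}$ lies in $\partial J_\mu(\chi_t)$. Expanding the squares in $\theta_t=\chi_t+a_t/t$ and $\theta_{t+1}=\chi_t-g_t/t$ gives

$$|\theta_{t+1}-\phi_\mu|^2\le|\theta_t-\phi_\mu|^2-\frac2t(a_t+g_t)\cdot(\chi_t-\phi_\mu)+\frac{G^2}{t^2}.$$

With $D_t=\mathbb E|\theta_t-\phi_\mu|^2$, inequality (10) yields

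$$D_{t+1}\le D_t-\frac4t\,\mathbb E|\chi_t-\phi_\mu|^2+\frac{G^2}{t^2}.$$

Also $\mathbb E|\chi_t-\phi_\mu|^2\ge D_{t+1}/2-G^2/t^2$, so

$$(1+2/t)D_{t+1}\le D_t+5G^2/t^2.$$

Applying (14) at $\phi_\nu$ with $a=0$, followed by (10), gives $D_1\le G^2/4$. Since $(10+5/t)/(t+2)\le10/(t+1)$, induction gives $D_t\le10G^2/t$. ♦

We now define the list. Put $h=\lceil\sqrt{n/d}\rceil\le2\sqrt{n/d}$. Consider the admissible vectors $\nu=h\rho$ with $\rho\in\mathbb Z^d$ and

$$\sum_j\big|\rho_j-\lfloor k_j^+/h\rfloor\big|\le3d.\tag{15}$$

There are at most $2^d\binom{4d}d\le2^{5d}$ of them. Let $L(\mathbf z_I,\omega)$ be the union of the subspaces $\mathbb R\theta$ over all points $\theta$ of the corresponding sets $L_\nu(\omega)$. Thus $N\le2^{6d}$.

Fix the full sample and an SVM solution $f=(\psi_{\mathbf z},b)$. Joint optimality provides multipliers which satisfy (9) and also

$$\sum_{i:\,x_i\in X_j}\alpha_iy_i=0\qquad\text{for all }j.\tag{16}$$

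Put $p_i=\mathbf 1_{y_i=1}-\alpha_iy_i\in[0,1]$ and $\mu_j=\sum_{i\in I_j}p_i$. By (9), $p_i=1$ when $f(x_i)>y_i$, and $p_i=0$ when $f(x_i)<y_i$. So $(p_i)_{i\in I}$ attains the maximum in $J_\mu(\psi_{\mathbf z})$, with level $-b_j$ in cell $j$. From (13) and (10),

$$|\psi_{\mathbf z}-\phi_\mu|\le\frac C2|(E_n-E_I)\alpha yx|,\qquad k_j^+-\mu_j=\sum_{i\in I_j}\alpha_iy_i.\tag{17}$$

Apply (5) to the vectors $\alpha_iy_ix_i$. Apply it also to the vectors of $\mathbb R^d$ whose only nonzero entry is $\alpha_iy_i$, placed at the cell of $x_i$; these sum to zero by (16). Markov's inequality shows that, with probability at least $3/4$ over $I$,

$$|\psi_{\mathbf z}-\phi_\mu|^2\le2C^2K^2/k\qquad\text{and}\qquad\sum_j(k_j^+-\mu_j)^2\le8k.$$

On this event $\sum_j|k_j^+-\mu_j|\le2\sqrt{nd}\le2dh$, so $\rho_j=\lfloor\mu_j/h\rfloor$ satisfies (15). By Lemma 3.2, with probability at least $3/4$ over $\omega$ the list comes within $\sqrt{40}\,G/\sqrt d$ of $\phi_\mu$. Here $G/\sqrt d\le6CK/\sqrt n$.

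Since $(3/4)^2>1/2$, the map $\mathbf z\mapsto\{\psi_{\mathbf z}\}$ is $(2^{6d},41CK/\sqrt n)$-recoverable. Theorem 2.1 finishes the proof. ♦

For $d=1$, Theorem 3.2 can be set beside (1). At the price of a universal constant and a term $c/\sqrt n$, the covering number has gone and the exponent no longer involves $C$, $K$ or $\gamma$. The bound tends to zero when $\Lambda=o(n)$, whereas (1) requires $\Lambda=o(\sqrt n)$. No convention for samples with only one class is needed. For larger $d$ the gain over (2) can be polynomial. If $\Lambda=n^{3/4}$ and $d=\ln(1/\delta)=\sqrt n$, then (2) exceeds 1, while Theorem 3.2 gives $O(n^{-1/4})$.

The proof also shows that the instability is confined to the offsets. Neither (14) nor (17) uses the size of $I$. Applying (17) to the sample $\mathbf z_I$ with all its indices retained gives $\phi_{k^+}=\psi_{\mathbf z_I}$. If $I$ omits a single index, then $\sum_j|k_j^+-\mu_j|\le1$ by (16). Hence (10), (14) and (17) give

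$$|\psi_{\mathbf z}-\psi_{\mathbf z_I}|\le\frac{CK}n+\frac{CK}{2(n-1)}\le\frac{2CK}n,$$

however many offsets there are.

## 4 Lower bounds

By a *problem* we mean an input space partitioned into $d$ cells, a feature map bounded by $K$, and a measure $\mathcal P$.

**Theorem 4.1.** *Let $CK^2\ge64$, $0<\gamma\le1$ and $0<\delta\le1/16$.*

*(a) There is a problem for which, with probability at least $\delta$, some SVM solution $f$ satisfies*

$$R(f)-R_{emp}(f)\ge c\min\Big\{1,\ \frac\Lambda n+\sqrt{\frac{d+\ln(1/\delta)}n}\Big\}.$$

*(b) There is a problem for which, with probability at least $\delta$, some $f=(\psi_{\mathbf z}(b,C),b)$ with $b\in\mathbb R^d$ satisfies*

$$|R(f)-R_{emp}(f)|\ge c\min\Big\{1,\ \frac\Lambda n+\sqrt{\frac{d\ln(e+\Lambda/d)+\ln(1/\delta)}n}\Big\}.$$

*Proof.* Rescaling the features, we may take $K=1$ and $C\ge64$. It suffices to attain each term, truncated at 1, by a separate problem. Vectors denoted by $e$ with distinct indices are orthonormal.

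*The term $\sqrt{d/n}$.* Let all features vanish. Choose the cell uniformly from $d'=\min\{d,n\}$ cells, and choose the label independently and uniformly. Let $S_j$ be the sum of the labels in cell $j$. One solution has $\psi=0$ and $b_j=\operatorname{sign}S_j$, with $\operatorname{sign}0=1$. Its deviance is $W/(2n)$, where $W=\sum_j|S_j|$.

We have $\mathbb ES_j^2=n/d'$ and $\mathbb ES_j^4\le4(n/d')^2$, so Hölder's inequality gives $\mathbb EW\ge\frac12\sqrt{nd'}$. Also $\mathbb EW^2\le nd'$. By the Paley–Zygmund inequality, $W\ge\frac14\sqrt{nd'}$ with probability at least $1/16$. This also proves the theorem for $n<64$.

*The term $\sqrt{\ln(1/\delta)/n}$.* By the previous step we may assume $p=\ln(1/\delta)\ge16$. Use the same problem with one occupied cell, and put $\epsilon=\min\{1,\sqrt{p/(2n)}\}$. If the labels had mean $\epsilon$, the event $S_1\ge n\epsilon/2$ would have probability at least $1/2$ by Chebyshev's inequality. The likelihood ratio has second moment $(1+\epsilon^2)^n$. By the Cauchy–Schwarz inequality, the true probability of the event is at least $\frac14e^{-p/2}\ge\delta$. On this event the deviance is at least $\epsilon/4$.

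*The term $\Lambda/n$.* Let $n\ge64$, $s=2/\sqrt C$ and $a=(\gamma-C/(4n))_+$. In a single cell place

- the point $(se_0,1)$, with probability $15/32$;
- the point $(-se_0,-1)$, with probability $1/2$;
- the rare points $(ase_0+e_l/\sqrt2,1)$ for $1\le l\le2n$, each with probability $1/(64n)$.

By the inequalities of Markov and Chebyshev, with probability at least $1/4$ the sample has at most $n/16$ rare points and between $3n/8$ and $5n/8$ negative points. Assume this event.

If rare point $l$ occurs $n_l\ge1$ times, give each copy the multiplier $\min\{1,4n(1-a)/(Cn_l)\}$. Let $A\le n/16$ be the sum of these multipliers. Give the copies of the first two points multipliers with respective sums

$$n/4-(1+a)A/2\qquad\text{and}\qquad n/4+(1-a)A/2.$$

There are enough copies to do this with multipliers in $[0,1]$, and (16) holds.

Define $\psi$ by the first equation in (9) and take $b=0$. Then $\psi\cdot e_0=Cs/4=1/s$, so the first two points have margin 1. An observed rare point has margin $\min\{1,a+Cn_l/(4n)\}\ge\gamma$. Thus all of (9) holds, $(\psi,0)$ is an SVM solution, and $R_{emp}=0$. At least half of the rare points are unobserved and have margin $a$. Therefore $R\ge\frac1{64}\min\{1,\Lambda/(4n)\}$. This proves (a).

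*The logarithmic term.* Every SVM solution has the form required in (b). By (a) we may therefore assume that $\Lambda\le n$ and that $\Lambda/d$ exceeds a large universal constant. Put

$$B=\max\{1,d-1\},\qquad M=\Big\lfloor\Big(\frac\Lambda{512B}\Big)^{1/7}\Big\rfloor,\qquad q=\frac1{4BM^3},\qquad\kappa=\frac1{32M^4},\qquad\lambda=\sqrt{\frac{32}C}.$$

Then $M$ is large, $\ln M\ge c\ln(e+\Lambda/d)$, and $n/B\ge512M^7$.

We construct $B$ blocks. Within each block, moving one offset will carry the refitted classifier through $M-1$ independent labelings. There are three kinds of points.

- *Ladder points.* For $j\le B$ and $1\le l\le M$, the point $(e_{j,l},1)$ lies in cell $j$ and has probability $lq$.
- *Probes.* The probes of block $j$ lie in cell $d$, have label $-1$, and have total probability $1/(16B)$. Their feature is
$$\frac12e_++\frac\lambda2e_-+\kappa\sum_{l=1}^{M-1}\sigma_l(2e_{j,l}-e_{j,l-1}-e_{j,l+1}),$$
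where the $\sigma_l$ are independent uniform signs and $e_{j,0}=0$.
- *Anchors.* The points $(\frac12e_+,1)$ and $(\frac12e_++\lambda e_-,-1)$ lie in cell $d$ and share the remaining probability equally.

All features have norm at most 1, and each anchor has probability greater than $0.4$. With probability at least $3/4$, each anchor has sample frequency at least $1/4$ and the probes together have frequency at most $1/8$. Call this event $\Omega$.

For $t_1,\dots,t_B\in\{1,\dots,M-1\}$ take $b_j=1-Cqt_j/2$ for $j\le B$. If $d\ge2$, take also $b_d=1$. In either case $b_d=1-s$ with $0\le s\le CqM/2$.

We first show that on $\Omega$ the anchors cancel the offset of the probes. Let $\psi'$ minimize the criterion over the span of the $e_{j,l}$, with the anchor terms deleted and the offset of the probes replaced by zero. Let $A_0\le1/8$ be the sum of the probe multipliers in this reduced problem, divided by $n$. Put

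$$\psi=\psi'+2se_+-(2/\lambda)e_-.$$

Under $(\psi,b)$ both anchors have margin 1, and every probe has value $\psi'\cdot x$. Give the positive and negative anchors multipliers whose sums, divided by $n$, are

$$A_+=\frac18+\frac{A_0}2+\frac{8s}C,\qquad A_-=\frac18-\frac{A_0}2.$$

Both lie in $[0,1/4]$, so this is possible. These values make (9) hold in the coordinates $e_+$ and $e_-$. Hence $\psi=\psi_{\mathbf z}(b,C)$.

The anchors have zero loss, and the reduced problem separates over the blocks. Thus on $\Omega$

$$R-R_{emp}=\sum_{j\le B}\Delta_j(t_j),\tag{18}$$

where the contribution $\Delta_j$ of block $j$ depends on the offsets only through $t_j$.

Fix a block $j$. Let $\hat q_l$ be the sample frequencies of its ladder points, and put $\varepsilon=\sum_l|\hat q_l-lq|$. Let $n_j$ be its number of sampled probes, and let $S_t$ be the sum of their signs $\sigma_t$. Call the block *good* if

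$$\varepsilon\le\frac8{\sqrt{nB}},\qquad\frac n{32B}\le n_j\le\frac n{8B},\qquad\max_tS_t-\min_tS_t\ge\sqrt{n_j\ln M}.$$

Since $\mathbb E\varepsilon\le M\sqrt{Mq/n}=1/(2\sqrt{nB})$, the first condition fails with probability at most $1/16$. The second fails with probability $O(M^{-7})$ by Chebyshev's inequality. Given $n_j\ge M^7$, the $S_t$ are independent. By the Berry–Esseen theorem, each exceeds $\frac12\sqrt{n_j\ln M}$ with probability at least $M^{-1/2}$ when $M$ is large, and so does each $-S_t$. The third condition therefore fails with conditional probability at most $2(1-M^{-1/2})^{M-1}$.

Thus each block is good with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$ the event $\Omega$ occurs and at least half of the blocks are good.

Consider a good block with $t_j=t$, and put $\theta_l=(2/C)\,\psi'\cdot e_{j,l}$. By (9),

$$\theta_l=\bar\alpha_l\hat q_l+\tau_l.$$

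Here $\tau_l$ is the contribution of the probes, so $|\tau_l|\le4\kappa n_j/n\le\kappa/(2B)$. The average multiplier $\bar\alpha_l\in[0,1]$ equals 1 if $\theta_l<tq$ and 0 if $\theta_l>tq$. Hence $\theta_l$ is the median of the three numbers $\tau_l$, $tq$ and $\hat q_l+\tau_l$. The median of $0$, $tq$ and $lq$ is $q\min\{l,t\}$. For $M\ge512$ we have $\varepsilon\le q/16$, and therefore

$$\sum_l\big|\theta_l-q\min\{l,t\}\big|\le\varepsilon+\frac{M\kappa}{2B}\le\frac q8.$$

Now observe that

$$2\min\{l,t\}-\min\{l-1,t\}-\min\{l+1,t\}=\mathbf 1_{l=t}.$$

The block coordinates of a probe are at most $4\kappa$ in absolute value. So every probe of the block, sampled or not, satisfies

$$\sigma_t\,\psi'\cdot x\ge\frac C2\Big(\kappa q-4\kappa\,\frac q8\Big)=\frac C{512BM^7}\ge\gamma.$$

Its loss is therefore exactly $(1+\sigma_t)/2$.

The ladder points contribute at most $\varepsilon$ in absolute value to $\Delta_j(t)$. Thus $\Delta_j(t)$ is within $\varepsilon$ of $\frac1{32B}-\frac{n_j+S_t}{2n}$. For large $M$ it follows that

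$$\max_t\Delta_j(t)-\min_t\Delta_j(t)\ge\frac{\sqrt{n_j\ln M}}{2n}-2\varepsilon\ge c\sqrt{\frac{\ln M}{nB}}.$$

For the other blocks this difference is nonnegative. The largest and smallest values of (18) therefore differ by at least $c\sqrt{B\ln M/n}$. One of them has absolute value at least half of this amount. Since $B\ge d/2$, this proves (b). ♦

For $d=1$ the offsets in the last construction can be kept in the interval $|b|\le1+\sqrt CK$ used by Hush et al. To do so, run it with the smaller feature bound $K'$ defined by $CK'^2=8\sqrt CK$. Then $0\le s\le\sqrt CK$, and $\Lambda$ is replaced by a number at least $\sqrt\Lambda$. So the supremum over refitted offsets, which they bound in proving their Theorems 3.2 and 4.1, does contain a term $\sqrt{\ln\Lambda/n}$. By our Theorem 3.2, the deviance of the SVM does not.

## 5 Model selection

Hush et al. propose several variants of the SVM in which the offset, the regularization parameter, or both are chosen to minimize empirical risk. The variant which keeps the SVM weight vector and retunes only the offset is covered by Theorem 3.2 at no extra cost. The variants which refit the weight vector or select $C'\le C$ are covered by Theorem 3.1.

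More generally, suppose $\hat f$ minimizes $R_{emp}$ over any set $\mathcal G$ of the functions in Theorem 3.1, where $\mathcal G$ may depend on the sample. With probability at least $1-\delta$, the difference $R(\hat f)-\inf_{f\in\mathcal G}R(f)$ is at most twice the right side of (11). Since $d\ln(e+\Lambda/d)\le d+\Lambda$, this tends to zero at fixed confidence whenever $\Lambda+d=o(n)$.

One case is not settled. If $u$ is optimized jointly with $\psi$ over a general $d$-dimensional space, rather than over offsets on a partition, then the worst case deviance lies between (3) and (4). We do not know whether the logarithm is needed there.
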